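# Near-Optimal Robust Online Control of Constrained Linear Systems using a Learned Internal Model and a Reference Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study known linear systems with measured state, bounded disturbances, hard state and input constraints, and costs that are revealed after each input. Existing dynamic regret bounds grow with the path length of the optimal steady states and with the accumulated magnitude of the disturbances. We assume Lipschitz costs that depend on an output without invariant zeros on the unit circle; the full state-input pair is always such an output. We construct a robustly safe controller whose accumulated tracking error, which bounds the regret, is at most $(1+\varepsilon)J_T^*+O(V_T/\varepsilon)$. Here, $J_T^*$ is the error of the best trajectory in hindsight within a given compact, convex, robust control invariant set with positive constraint margin. The term $V_T$ measures the variation left in the disturbances and optimal outputs after subtracting the output of an unknown, possibly switching exosystem of unknown order and spectral radius at most one. The result implies the regret bound of Nonhoff, Al Torshan and Müller without convexity or smoothness of the costs. For signals generated by a fixed such exosystem, the regret is bounded whenever $J_T^*$ is. Lower bounds show that neither the condition on the zeros nor the term $V_T$ can be dropped.

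## I. INTRODUCTION

Online convex optimization (OCO) is a useful tool for operating dynamical systems whose objective changes in ways that are not known in advance. Applications also require that constraints hold at every time and for every disturbance. Building on [2], Nonhoff, Al Torshan and Müller [1] met both requirements by combining online gradient descent with a robust reference governor. For Lipschitz costs that are smooth and strongly convex at steady state, they proved the dynamic regret bound

$$
\mathcal R_T\le c_0+c_\eta\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|+c_w\sum_{t=0}^{T-1}\|w_t\|, \tag{1}
$$

where $\eta_t$ is the optimal steady-state reference and $w_t$ is the disturbance. A similar bound for another controller appears in [3]. The right-hand side of (1) is linear in $T$ for a constant nonzero disturbance, and also for a target moving on a circle, even if exact and safe tracking is possible.

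A related line of work guarantees constraint satisfaction together with $\tilde O(\sqrt T)$ regret against fixed linear policies [4], [5]. Richer policy classes are treated in [6] without constraints. Another line exploits structure in the exogenous signals. For unconstrained linear quadratic tracking of a target with fixed autoregressive dynamics of known order, [7] obtains logarithmic regret. Internal models are identified online in [8], [9], and a prescribed internal model is combined with robust constraint satisfaction in [10]. Regret bounds for predictive control with given forecasts are derived in [11] from decaying perturbation bounds, which can fail under constraints.

In this work, we replace (1) by a comparison with the best safe trajectory in hindsight (Theorem 1). The comparison class can be chosen to include all causal controllers, nonlinear and time-varying ones among them, that robustly keep a prescribed constraint margin and a prescribed bound on state and input. The costs must be Lipschitz in an output without invariant zeros on the unit circle, which is implied by the assumptions of [1]. The main consequences are as follows.

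- The tracking error is within a factor $1+\varepsilon$ of the best in hindsight, up to a term that ignores the predictable part of the disturbances and targets. The controller needs neither $T$ nor the order of the exosystem.
- A bound of the form (1) holds for all such costs. For costs on the state and matched disturbances that can be compensated safely, $\sum\|w_t\|$ improves to $\sum\|w_t-w_{t-1}\|$.
- For convex costs, a variant competes with the actual cost of the best safe trajectory, at a rate that is optimal after tuning (Theorem 2).

Several tools come from earlier work. The learner adapts the functional Steiner point of Sellke [12]. Prediction filters with small coefficients are used in [13], [14]. Averaging overlapping plans is the idea of averaging fixed horizon control [15], [16]. Our endpoint penalties use stable inversion [17], and the governor uses tube feedback [18]. The step that removes the dependence on $T$ is a correction that moves the error caused by averaging into directions that the cost does not see. Our controller requires much more computation than that of [1], and we make no claim about efficiency.

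Section II describes the setting and Section III the controller. Section IV contains the guarantees and lower bounds. Section V treats a mobile robot, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbb B$ for the closed unit ball, and $\oplus$ for the Minkowski sum. Continuous functions on a compact set carry the supremum norm. The forward shift is $q$, i.e., $(q\xi)_t=\xi_{t+1}$.

## II. SETTING

Consider the constrained system

$$
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=C_ox_t+Du_t+D_ww_t\in\mathcal Y, \tag{2}
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $w_t\in\mathcal W$. Let $\xi=(x,u)$, $F=[A\ \ B]$, $E=[C_o\ \ D]$ and $\omega_t=B_ww_t$. At time $t$, the controller knows the states up to $x_t$, hence $\omega_0,\dots,\omega_{t-1}$, and the costs $L_0,\dots,L_{t-1}$.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The sets $\mathcal Y$ and $\mathcal W$ are compact and convex, and $0\in\mathcal W$.

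We fix $K$ such that $A_K=A+BK$ is Schur stable.

**Definition 1.** A compact convex set $\mathcal Z\subset\mathbb R^{n+m}$, with projection $\mathcal X$ onto the state space, is *admissible* if
$$F\mathcal Z\oplus B_w\mathcal W\subseteq\mathcal X,\qquad E\mathcal Z\oplus D_w\mathcal W\subseteq\operatorname{int}\mathcal Y .$$

**Assumption 2.** We are given an admissible set $\mathcal Z$ and a nonempty compact set $\mathcal S\subseteq\mathcal Z$ of steady states, i.e., of pairs with $x=F\xi$. We are also given an input $u_0$ with $E\xi_0+D_w\mathcal W\subseteq\mathcal Y$ and $F\xi_0+B_w\mathcal W\subseteq\mathcal X$.

**Assumption 3.** There is a known matrix $G$ such that $L_t(u,x)=\ell_t(G\xi)$, where every $\ell_t$ is $l$-Lipschitz on $\{G\xi:E\xi\in\mathcal Y\}$. The matrix
$$
M(q)=\begin{bmatrix}[\,qI-A\ \ \ {-B}\,]\\ G\end{bmatrix}
$$
has the same rank at all points of the unit circle.

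The rank condition always holds for $G=I$ and for $G=[I\ \ 0]$. It requires neither invertibility nor the minimum phase property.

Let $\xi_t^*=(x_t^*,u_t^*)$ minimize $L_t$ over $\mathcal S$, and let $z_t^*=G\xi_t^*$. The dynamic regret of [1] and the tracking error are

$$
\mathcal R_T=\sum_{t=0}^T\big(\ell_t(G\xi_t)-\ell_t(z_t^*)\big),\qquad J_T(\xi)=\sum_{t=0}^T\|G\xi_t-z_t^*\| .
$$

The *defect* of an arbitrary sequence of pairs is $\phi_t(\xi)=x_{t+1}-F\xi_t-\omega_t$. A sequence with zero defect is a *trajectory*. We denote by $J_T^*$ the infimum of $J_T$ over all trajectories in $\mathcal Z$, with free initial state.

**Lemma 1.** (a) Assumptions 1–5 of [1] imply Assumptions 1–3 above, with $G=I$ and with $\mathcal S$ equal to the set of benchmark steady states of [1].

(b) Suppose Assumption 1 holds. Fix a compact set $\overline{\mathcal Y}\subset\operatorname{int}\mathcal Y$ and a ball in $\mathbb R^{n+m}$. Consider all causal controllers and initial states for which $y_t\in\overline{\mathcal Y}$ and $\xi_t$ stays in the ball, for all times and all disturbances. Every admissible set is contained in an admissible set that includes all pairs generated by these closed loops.

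*Proof.* Let $\mathcal T$ be a bounded set of pairs. Suppose that $F\mathcal T\oplus B_w\mathcal W$ lies in the state projection of $\mathcal T$, and that $E\mathcal T\oplus D_w\mathcal W$ lies in a compact subset of $\operatorname{int}\mathcal Y$. Then the closed convex hull of $\mathcal T$ is admissible, by linearity and convexity of $\mathcal Y$. For (b), apply this to the union of the given set and all generated pairs. The two conditions hold because $u_t$ is chosen before $w_t$.

For (a), we use the objects $S_K$, $\overline{\mathcal S}_v$, $\overline{\mathcal Y}$, $\lambda$, $r_0$ and $\mathcal O_\infty^\lambda$ of [1]. We read the Lipschitz condition of [1] in the variables $(u,x)$, as in the proof of its Theorem 1. The closed convex set $\overline{\mathcal S}_v$ is bounded, since it carries a function that is both Lipschitz and strongly convex.

Let $\mathcal T$ consist of the pairs generated by $u=v+Kx$, under all disturbances, in two cases: from $S_Kv$ with $v\in\overline{\mathcal S}_v$ at times $t\ge0$, and from $x_0$ with $v=r_0$ at times $t\ge1$. This set is bounded and satisfies the first condition above. In the first case, $y_t\in\overline{\mathcal Y}$ by the definition of $\overline{\mathcal S}_v$. In the second, the proof of [1, Lemma 1] gives $(r_0,(x_t-S_Kr_0)/\lambda)\in\mathcal O_\infty^\lambda$. Hence $y_t\in\lambda\mathcal Y\oplus(1-\lambda)\overline{\mathcal Y}$, which is a compact subset of $\operatorname{int}\mathcal Y$. Finally, take $u_0=r_0+Kx_0$. ∎

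The controller describes each cost by a parameter $p_t$ and a function $g(z,p)$ of $z\in G\mathcal Z$. It has two modes.

- *Tracking mode:* $p_t=z_t^*$, $g(z,p)=\|z-p\|$, and $b_t=(\omega_t,p_t)$.
- *Convex mode,* for convex $\ell_t$: fix $z^\flat\in G\mathcal Z$ and let $p_t=(\ell_t-\ell_t(z^\flat))/l$, viewed as a continuous function on $G\mathcal Z$. Let $g(\cdot,p)$ be the supremum of all affine minorants of $p$, so that $g(\cdot,p_t)=p_t$. Set $b_t=(\omega_t,0)$.

In both modes, $g$ is convex and lower semicontinuous in $z$ and $1$-Lipschitz in $p$, and $g(\cdot,0)$ is bounded. The *exogenous signal* is $s_t=(\omega_t,p_t)$, with norm $\|\omega_t\|+\|p_t\|$. It is bounded by a constant $\bar s$. We set $s_t=0$ for $t<0$.

**Definition 2.** A sequence $\tilde s$ is *recurrent of order $d$* on an interval if there are $\lambda_1,\dots,\lambda_d$ in the closed unit disc, forming the roots of a real polynomial, such that $\prod_{i=1}^d(1-\lambda_iq^{-1})\tilde s$ vanishes at every $t$ for which $t-d,\dots,t$ lie in the interval. The *residual variation* of $s$ is

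$$
V_T=\inf\ d^6\Big(k+\sum_{t=1}^T\|(s_t-\tilde s_t)-(s_{t-1}-\tilde s_{t-1})\|\Big). \tag{3}
$$

The infimum is over $d,k\ge1$, partitions of $\{0,\dots,T\}$ into $k$ intervals, and sequences $\tilde s$ that are recurrent of order $d$ on each interval. The roots may differ between intervals.

Taking $\tilde s=0$ gives

$$
1\le V_T\le1+\sum_{t=1}^T\|s_t-s_{t-1}\|. \tag{4}
$$

If $s$ is the output of a $d$-dimensional autonomous linear system with spectral radius at most one, then $V_T\le d^6$ for all $T$. This covers periodic signals and finite sums of sinusoids.

Below, $c$ denotes constants that may change from line to line. They depend only on the data in (2), on $K$, $\mathcal Z$, $G$ and $\xi_0$. They do not depend on $T$, $l$, the costs, the realized disturbances, or the horizon $H$ introduced next.

## III. CONTROL WITH A LEARNED INTERNAL MODEL

The controller forecasts $s$, turns the forecasts into a reference $\xi^r$, and follows this reference with a governor. Safety rests on the governor alone. The only tuning parameter is an integer horizon $H$, and we put $\beta=3^{-1/H}$.

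### A. Design of the reference governor

Choose a norm $|\cdot|$ on $\mathbb R^n$ and constants $\sigma\in(0,1)$ and $c_1$ such that $|A_Ke|\le\sigma|e|$ and $\|(e,Ke)\|\le|e|\le c_1\|e\|$. For a closed $|\cdot|$-ball $\mathcal E$ around the origin and $\mu>0$, let

$$
\mathcal Z^+=\mathcal Z\oplus\{(e,Ke):e\in\mathcal E\},\qquad \mathcal X^+=\mathcal X\oplus\mathcal E,\qquad \mathcal K=\mathcal Z^+\oplus\mu\mathbb B .
$$

The state projection of $\mathcal Z^+$ is $\mathcal X^+$, and $F\mathcal K\oplus B_w\mathcal W\subseteq\mathcal X\oplus\sigma\mathcal E\oplus\mu F\mathbb B$. Choosing first $\mathcal E$ and then $\mu$ small enough, we obtain

$$
F\mathcal K\oplus B_w\mathcal W\subseteq\mathcal X^+,\qquad E\mathcal K\oplus D_w\mathcal W\subseteq\mathcal Y. \tag{5}
$$

Let $\Theta$ be the $|\cdot|$-diameter of the state projection of $\mathcal K$, and let $\delta=\min\{1,(1-\sigma)\mu/(4\Theta)\}$.

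The governor maintains a weight $\alpha_t$ and a backup state $x_t^b\in\mathcal X^+$, which it completes to any pair $\xi_t^b=(x_t^b,u_t^b)\in\mathcal Z^+$. A *reset* sets $x_t^b=x_t$ and $\alpha_t=0$, and applies $u_t=u_t^b$. The governor resets at $t=1$. At $t\ge2$, it computes

$$
\begin{aligned}
x_t^b&=F\xi_{t-1}^b+\omega_{t-1},&\alpha_t&=\min\{1,\alpha_{t-1}+\delta\},\\
(\bar x_t,\bar u_t)&=(1-\alpha_t)\xi_t^b+\alpha_t\xi_t^r,\qquad& u_t&=\bar u_t+K(x_t-\bar x_t).
\end{aligned} \tag{6}
$$

It applies this input if $(x_t,u_t)\in\mathcal K$, and resets otherwise. We set $\kappa=\|G\|c_g$, where $c_g$ is the constant of Lemma 2 below. This constant does not depend on how the reference is generated.

### B. Learning the internal model

Let $\mathcal A$ be the set of finitely supported sequences $a=(a_i)_{i\ge1}$ with $|a_i|\le1$. Define

$$
f_t(a)=\Big\|s_t-\sum_ia_is_{t-iH}\Big\|,\qquad \Gamma_i=Hi(i+1),\qquad \|a\|_\Gamma=\sum_i\Gamma_i|a_i| .
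$$

For $v\in\prod_i[-\Gamma_i,\Gamma_i]$, with $a^{-1}=0$ and $\Psi_{-1}=0$, let

$$
\Psi_t(v)=\min_{a^0,\dots,a^t\in\mathcal A}\ \sum_{\tau=0}^t\big(f_\tau(a^\tau)+\|a^\tau-a^{\tau-1}\|_\Gamma\big)-\langle v,a^t\rangle. \tag{7}
$$

Coordinates $i>t/H$ do not enter $f_0,\dots,f_t$. It is optimal to keep them at zero, and uniquely so if $|v_i|<\Gamma_i$. Thus (7) is a finite-dimensional convex program, and $\Psi_t$ is a concave Lipschitz function of finitely many coordinates. For almost every $v$, all minimizers therefore end at the same point $a^t(v)=-\nabla\Psi_t(v)$.

Let the $v_i$ be independent and uniform on $[-\Gamma_i,\Gamma_i]$. The learned model is $\bar a^t=\mathbb E\,a^t(v)$, with $\bar a^{-1}=0$. The forecast made at time $j$ is

$$
\hat s^j_t=s_t\quad(t<j),\qquad \hat s_t^j=\sum_i\bar a_i^{j-1}\hat s^j_{t-iH}\quad(t\ge j). \tag{8}
$$

### C. Planning the reference

Write the Smith form $M=U_1\operatorname{diag}(\Lambda,0)U_2$, with real unimodular polynomial matrices $U_1,U_2$ and a square diagonal block $\Lambda$. By Assumption 3, $\Lambda$ is invertible on the unit circle. With blocks of matching sizes, define

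$$
P=U_2^{-1}\operatorname{diag}(0,I)U_2=\sum_{i=0}^hP_iq^i,\qquad Q=U_2^{-1}\operatorname{diag}(\Lambda^{-1},0)U_1^{-1}=\sum_{i\in\mathbb Z}Q_iq^i .
$$

The last sum is the Laurent series on the unit circle, so $\|Q_i\|\le c\gamma^{|i|}$ for some $\gamma<1$. On bounded two-sided sequences,

$$
MP=0,\qquad QM=I-P. \tag{9}
$$

Let $I_j=\{j+h,\dots,j+h+H-1\}$ and $\partial I_j=\{j+h,\,j+h+H\}$, and define

$$
C_j(\zeta;s)=\sum_{t\in I_j}\big(g(G\zeta_t,p_t)+\kappa\|\phi_t(\zeta)\|\big)+\kappa\sum_{t\in\partial I_j}\big\|\big((I-P)\zeta-Qb\big)_t\big\|. \tag{10}
$$

Here $p$, $b$ and the disturbance in $\phi$ are taken from the argument $s$. For $j\ge0$, the *plan* $\zeta^j$ minimizes $C_j(\,\cdot\,;\hat s^j)$ subject to $\zeta_t\in\mathcal Z$ for $j+h\le t\le j+2h+H$. A minimizer exists by compactness and lower semicontinuity. Convergence of the series $Qb$ for the forecast is verified in the proof of Lemma 6. For $j<0$, we take $\zeta^j$ to be a constant in $\mathcal Z$.

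Let $\chi_j$ equal $1/H$ on $I_j$ and zero elsewhere, so that $\sum_j\chi_j=1$. The reference is

$$
\xi^r=\sum_{j\in\mathbb Z}\big(\chi_j\,(I-P)\zeta^j+P(\chi_j\zeta^j)\big). \tag{11}
$$

Written out, this is

$$
\xi_t^r=\sum_j\chi_j(t)\zeta_t^j+\sum_j\sum_{i=0}^h\big(\chi_j(t+i)-\chi_j(t)\big)P_i\zeta^j_{t+i}.
$$

Only plans with $j\le t$ contribute. The first sum lies in $\mathcal Z$. The second has norm at most $c/H$, because $\sum_j|\chi_j(t+i)-\chi_j(t)|\le2i/H$. We fix $H_0\ge\max\{h,1\}$ such that, for all $H\ge H_0$, we have $\beta\ge\gamma$ and $\xi_t^r\in\mathcal Z\oplus\frac\mu2\mathbb B$.

### D. Overall scheme

> **Algorithm 1.** Fix a mode and $H\ge H_0$. At each time $t\ge0$:
>
> **[S1] Forecast.** Compute $\bar a^{t-1}$ from (7) and $\hat s^t$ from (8).
>
> **[S2] Plan.** Compute $\zeta^t$ from (10) and $\xi_t^r$ from (11).
>
> **[S3] Control input.** If $t=0$, apply $u_0$. Otherwise, apply the input of the governor in Section III-A.

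The algorithm is deterministic, so the results below also cover disturbances and costs that react to past inputs.

## IV. THEORETICAL ANALYSIS

Throughout this section, except in Proposition 1, Assumptions 1–3 hold and $H\ge H_0$. We begin with recursive feasibility and constraint satisfaction.

**Lemma 2.** For every reference in $\mathcal Z\oplus\frac\mu2\mathbb B$, the governor is well defined and $y_t\in\mathcal Y$ for all $t$. There is a constant $c_g$, independent of the reference and of $H$, such that for all $T$

$$
\sum_{t=0}^T\|\xi_t-\xi_t^r\|\le c_g\Big(1+\sum_{t=0}^{T-1}\|\phi_t(\xi^r)\|\Big). \tag{12}
$$

*Proof.* Assumption 2 gives $y_0\in\mathcal Y$ and $x_1\in\mathcal X^+$. If $x_t\in\mathcal X^+$, a reset is possible. With or without a reset, both $\xi_t$ and $\xi_t^b$ lie in $\mathcal K$. By (5), $y_t\in\mathcal Y$ and $x_{t+1},x_{t+1}^b\in\mathcal X^+$. The first claim follows by induction.

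Let $t_0$ be a reset time, and let $e_t=x_t-\bar x_t$ with $e_{t_0}=0$. Up to and including the candidate computed at the next reset time, (6) gives

$$
e_{t+1}=A_Ke_t-\alpha_t\phi_t(\xi^r)-(\alpha_{t+1}-\alpha_t)(x_{t+1}^r-x_{t+1}^b).
$$

Therefore

$$
|e_{t+1}|\le\sigma|e_t|+c_1\|\phi_t(\xi^r)\|+(\alpha_{t+1}-\alpha_t)\Theta. \tag{13}
$$

By the choice of $\delta$, this implies $|e_t|\le\mu/4+c_1\sum_{\tau=t_0}^{t-1}\|\phi_\tau(\xi^r)\|$. The candidate pair is within distance $\mu/2+|e_t|$ of $\mathcal Z^+$. A reset at time $t$ thus requires $\sum_{\tau=t_0}^{t-1}\|\phi_\tau(\xi^r)\|>\mu/(4c_1)$. Hence the number of resets up to $T$ is at most $1+(4c_1/\mu)\sum_{t<T}\|\phi_t(\xi^r)\|$.

Now consider the times from one reset to the step before the next, truncated at $T$. On this interval,
$$\|\xi_t-\xi_t^r\|\le(1-\alpha_t)\operatorname{diam}\mathcal K+|e_t|.$$
We have $\sum(1-\alpha_t)\le1+1/\delta$, and (13) gives $(1-\sigma)\sum|e_t|\le\Theta+c_1\sum\|\phi_t(\xi^r)\|$. The last sum omits the final time of the interval. Adding over the intervals and including the bounded term $t=0$ proves (12). ∎

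We turn to the forecasts. Fix $T$ and let $\rho_T=\Psi_T(0)$. Nothing computed up to time $T$ depends on $s_t$ for $t>T$, so we set these values to zero in the analysis. The next lemma is the argument of [12], carried out on a weighted cube so that no dimension appears.

**Lemma 3.** We have $\sum_{t=0}^Tf_t(\bar a^t)\le\rho_T$ and $\sum_{t=0}^T\|\bar a^t-\bar a^{t-1}\|_1\le\rho_T/H$.

*Proof.* Take a minimizer of (7) and delete its last element. Since $\langle v,a\rangle\le\|a\|_\Gamma$, we obtain

$$
\Psi_t(v)-\Psi_{t-1}(v)\ge f_t(a^t)\ge0 \tag{14}
$$

for every $v$ in the closed cube. Convexity of $f_t$, concavity of $\Psi_T$ and $\mathbb Ev=0$ then give $\sum_tf_t(\bar a^t)\le\mathbb E\Psi_T(v)\le\rho_T$.

Fix $i$, and let $\Psi_t^\pm$ be the mean of $\Psi_t$ with $v_i$ fixed at $\pm\Gamma_i$. Integrating along the $i$-th coordinate gives
$$\bar a_i^t=\frac{\Psi_t^--\Psi_t^+}{2\Gamma_i}.$$
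By (14), both $\Psi_t^\pm$ are nondecreasing in $t$, and they vanish at $t=-1$. By concavity, $\Psi_T^++\Psi_T^-\le2\rho_T$. Thus $\sum_t|\bar a_i^t-\bar a_i^{t-1}|\le\rho_T/\Gamma_i$. The claim follows from $\sum_i1/\Gamma_i=1/H$. ∎

**Lemma 4.** We have $\rho_T\le cHV_T$.

*Proof.* Take $d$, $k$ and $\tilde s$ as in (3), and consider one of the $k$ intervals, with roots $\lambda_1,\dots,\lambda_d$. Set $\lambda_0=1$, $d'=d+1$, $\vartheta=1-1/(4d')$ and $N=\lceil4d'\ln(7d')\rceil$. Define the polynomials

$$
\pi(q)=(1-q)\frac{1-(\vartheta q)^N}{1-\vartheta q},\qquad \Pi(q)=\prod_{i=0}^d\pi(\lambda_i^Hq)=1-\sum_{i=1}^{\bar n}a_iq^i,\qquad \bar n=d'N .
$$

The coefficients $a_i$ are real. On the closed unit disc,

$$
\frac{|1-q|}{|1-\vartheta q|}\le\frac2{1+\vartheta}\le1+\frac1{7d'},\qquad \vartheta^N\le\frac1{7d'} .
$$

Hence $|\Pi|\le e^{2/7}<\sqrt2$ there, and Parseval's identity gives $\sum a_i^2\le1$. In particular, $a\in\mathcal A$, $\|a\|_1\le\bar n^{1/2}$ and $\|a\|_\Gamma\le2H\bar n^{5/2}$.

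Since $\Pi(1)=0$, we have $\sum a_i=1$. Moreover, $\Pi(q^{-H})$ is divisible by $\prod_{i=1}^d(1-\lambda_iq^{-1})$ as a polynomial in $q^{-1}$. It therefore annihilates $\tilde s$ at all times of the interval after the first $H\bar n+d\le2H\bar n$. At these later times,

$$
f_t(a)=\Big\|\sum_ia_i\big((s-\tilde s)_t-(s-\tilde s)_{t-iH}\big)\Big\| .
$$

The sum of these terms is at most $H\bar n^{3/2}$ times the variation of $s-\tilde s$ on the interval. Each earlier time contributes at most $\bar s(1+\bar n^{1/2})$.

In (7) with $v=0$, use on each interval the vector $a$ constructed for it. The switches cost at most $4kH\bar n^{5/2}$ in total. Since $\bar n^{5/2}\le cd^6$, taking the infimum proves the claim. ∎

**Lemma 5.** The discounted forecast errors $\Delta_j=\sum_{k\ge0}\beta^k\|s_{j+k}-\hat s^j_{j+k}\|$ satisfy $\sum_{j=0}^T\Delta_j\le cH^2V_T$.

*Proof.* Fix $j$ and let $\epsilon_k=\|s_{j+k}-\hat s_{j+k}^j\|$, which is zero for $k<0$. By (8),
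$$\epsilon_k\le f_{j+k}(\bar a^{j-1})+\sum_{i\ge1}\epsilon_{k-iH}.$$
Multiply by $\beta^k$, sum over $0\le k\le k'$, and use $\sum_{i\ge1}\beta^{iH}=1/2$. Letting $k'\to\infty$ gives

$$
\Delta_j\le2\sum_{k\ge0}\beta^kf_{j+k}(\bar a^{j-1}).
$$

Now fix $k$. If $j+k\le T$, then
$$f_{j+k}(\bar a^{j-1})\le f_{j+k}(\bar a^{j+k})+\bar s\|\bar a^{j+k}-\bar a^{j-1}\|_1 .$$
By Lemma 3, these terms sum to at most $\rho_T+\bar s(k+1)\rho_T/H$. There are at most $k$ other indices $j\le T$. For them $s_{j+k}=0$, so each contributes at most $\bar s\|\bar a^{j-1}\|_1\le\bar s\rho_T/H$. Since $1/(1-\beta)\le3H/2$, we get

$$
\sum_{j=0}^T\Delta_j\le2\rho_T\sum_{k\ge0}\beta^k\Big(1+\bar s\,\frac{2k+1}H\Big)\le cH\rho_T .
$$

Lemma 4 completes the proof. ∎

To assess the reference, define

$$
\mathcal J(\xi)=\sum_{t=0}^Tg(G\xi_t,p_t)+\kappa\sum_{t=0}^{T-1}\|\phi_t(\xi)\| .
$$

Plain averaging of the plans could create a defect of order $1/H$ at every step, even if all plans tracked perfectly. The next lemma shows that (11) avoids this loss.

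**Lemma 6.** For every sequence $\xi_0^\circ,\dots,\xi_T^\circ\in\mathcal Z$,

$$
\mathcal J(\xi^r)\le\mathcal J(\xi^\circ)+\frac cH\sum_{t=0}^{T-1}\|(M\xi^\circ-b)_t\|+cHV_T .
$$

*Proof.* We first compare the reference with the plans. Let $\psi^j=(I-P)\zeta^j$. By (9), $M\xi^r=\sum_jM(\chi_j\psi^j)$, and $M\psi^j=M\zeta^j$ on $I_j$. The two block rows give

$$
\begin{aligned}
G\xi_t^r&=\sum_j\chi_j(t)\,G\zeta_t^j,\\
\phi_t(\xi^r)&=\sum_j\chi_j(t)\,\phi_t(\zeta^j)+\sum_j\big(\chi_j(t+1)-\chi_j(t)\big)\,[I\ \ 0]\,(\psi^j-Qb)_{t+1}.
\end{aligned}
$$

We could insert $Qb$ because the differences $\chi_j(t+1)-\chi_j(t)$ sum to zero over $j$. These differences equal $\pm1/H$ if $t+1\in\partial I_j$ and vanish otherwise.

By convexity and the triangle inequality, $H\mathcal J(\xi^r)$ is bounded by a sum of the summands in (10), evaluated at $\zeta^j$ and the true signal $s$. In this sum, $j$ ranges over $\mathbb Z$ and the time index over $\{0,\dots,T\}$, with at most one endpoint omitted. Each summand is bounded in absolute value by $c$, and $0\le t-j\le2H$. Summing instead over $0\le j\le T$ and all times therefore changes at most $cH^2$ summands. Thus

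$$
\mathcal J(\xi^r)\le\frac1H\sum_{j=0}^TC_j(\zeta^j;s)+cH. \tag{15}
$$

Second, we account for the forecasts. For $0\le t-j\le2H$ and $k\ge0$, we have $\beta^{t-j}\ge1/9$ and
$$\|Q_{j+k-t}\|\le c\beta^{|j+k-t|}\le9c\beta^k .$$
As $\Delta_j<\infty$, the series in $C_j(\zeta;\hat s^j)$ converges. The same estimates give $|C_j(\zeta;s)-C_j(\zeta;\hat s^j)|\le c\Delta_j$ for every feasible $\zeta$. Extend $\xi^\circ$ to all integer times by a constant in $\mathcal Z$. Optimality of $\zeta^j$ then yields

$$
C_j(\zeta^j;s)\le C_j(\xi^\circ;s)+c\Delta_j. \tag{16}
$$

Third, we evaluate the comparator. By (9), $(I-P)\xi^\circ-Qb=Q(M\xi^\circ-b)$. Every time belongs to $H$ of the sets $I_j$ and to two of the sets $\partial I_j$. Counting boundary terms as above,

$$
\frac1H\sum_{j=0}^TC_j(\xi^\circ;s)\le\mathcal J(\xi^\circ)+\frac{2\kappa}H\sum_{t=0}^T\big\|\big(Q(M\xi^\circ-b)\big)_t\big\|+cH. \tag{17}
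$$

Since $M\xi^\circ-b$ is bounded, the sum on the right is at most

$$
\sum_{i\in\mathbb Z}\|Q_i\|\Big(\sum_{t=0}^{T-1}\|(M\xi^\circ-b)_t\|+c(|i|+1)\Big)\le c\sum_{t=0}^{T-1}\|(M\xi^\circ-b)_t\|+c .
$$

Combining (15)–(17) with Lemma 5 and $V_T\ge1$ proves the claim. ∎

We can now state the main result.

**Theorem 1.** Suppose Assumptions 1–3 hold, and run Algorithm 1 in tracking mode with $H\ge H_0$. The algorithm is well defined and $y_t\in\mathcal Y$ for all $t$. For every $T$, all disturbances and costs, and every sequence $\xi_0^\circ,\dots,\xi_T^\circ\in\mathcal Z$, the closed loop $\xi$ satisfies

$$
\frac{\mathcal R_T}{l}\le J_T(\xi)\le\Big(1+\frac cH\Big)J_T(\xi^\circ)+c\sum_{t=0}^{T-1}\|\phi_t(\xi^\circ)\|+cHV_T. \tag{18}
$$

*Proof.* Lemma 2 gives feasibility and constraint satisfaction. Since $0\in\mathcal W$, Assumption 2 and (5) give $E\xi_t,E\xi_t^*\in\mathcal Y$. The first inequality thus follows from Assumption 3. By (12) and the choice of $\kappa$,

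$$
J_T(\xi)\le J_T(\xi^r)+\|G\|\sum_{t=0}^T\|\xi_t-\xi_t^r\|\le\mathcal J(\xi^r)+\kappa .
$$

In tracking mode, $(M\xi^\circ-b)_t=(\phi_t(\xi^\circ),\,G\xi_t^\circ-z_t^*)$. Lemma 6 now gives (18). ∎

**Corollary 1.** Under the assumptions of Theorem 1, the following hold.

(a) For every $\varepsilon\in(0,1]$, there is a horizon $H$ such that, for all $T$,
$$J_T(\xi)\le(1+\varepsilon)J_T^*+cV_T/\varepsilon .$$
If $(\omega_t,z_t^*)$ is recurrent of order $d$, then $\mathcal R_T\le l(1+\varepsilon)J_T^*+cld^6/\varepsilon$.

(b) For $H=H_0$,
$$\mathcal R_T\le cl\Big(1+\sum_{t=1}^T\|\xi_t^*-\xi_{t-1}^*\|+\sum_{t=0}^{T-1}\|w_t\|\Big).$$

(c) Suppose that $G=[I\ \ 0]$, that $B_w=B\tilde B$, and that $\xi-(0,\tilde Bw)\in\mathcal Z$ for all $\xi\in\mathcal S$ and $w\in\mathcal W$. For $H=H_0$,
$$
\mathcal R_T\le cl\Big(V_T+\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|\Big)\le cl\Big(1+\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|+\sum_{t=1}^T\|w_t-w_{t-1}\|\Big).
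$$

*Proof.* For (a), take $H=\max\{H_0,\lceil c/\varepsilon\rceil\}$ and minimize (18) over trajectories. For (b), take $\xi^\circ=\xi^*$. Its tracking error is zero and its defect is $x_{t+1}^*-x_t^*-\omega_t$. Then use (4) and boundedness of $w_T$. For (c), take $\xi_t^\circ=\xi_t^*-(0,\tilde Bw_t)$. Its tracking error is zero and its defect is $x_{t+1}^*-x_t^*$. Then use (4) again. ∎

In [1], $\xi_t^*$ is a linear function of $\eta_t$. Lemma 1(a) and Corollary 1(b) therefore recover (1), with different constants. The same argument applies to any fixed $H$, so the controller of part (a) also satisfies a bound of the form (1). In this sense, the disturbance term in (1) is the defect of one particular comparator in (18). It can be avoided when a safe trajectory compensates the disturbance and $V_T$ is small.

For convex costs, the same lemmas compare actual costs.

**Theorem 2.** Suppose Assumptions 1–3 hold and every $\ell_t$ is convex. In convex mode with $H\ge H_0$, Algorithm 1 satisfies the constraints, and for every $T$ and every trajectory $\xi^\circ$ in $\mathcal Z$,

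$$
\sum_{t=0}^T\big(L_t(u_t,x_t)-L_t(u_t^\circ,x_t^\circ)\big)\le cl\Big(\frac TH+HV_T\Big).
$$

Here $V_T$ refers to the exogenous signal of the convex mode, which includes the cost functions. If $T$ and a bound $V_T\le\bar V\le T$ are known, then $H=\max\{H_0,\lceil\sqrt{T/\bar V}\rceil\}$ gives the bound $cl\sqrt{T\bar V}$.

*Proof.* Recall that $G\xi_t^r\in G\mathcal Z$. By (12), the left-hand side is at most $l(\mathcal J(\xi^r)-\mathcal J(\xi^\circ)+\kappa)$. Apply Lemma 6 with $\|(M\xi^\circ-b)_t\|\le c$. ∎

Finally, we show that the additive term in Corollary 1(a) cannot be sublinear in $V_T$, that the rank condition cannot be omitted, and that the tuned rate in Theorem 2 is optimal.

**Proposition 1.** For each item below, there are a system satisfying Assumptions 1 and 2 and a constant convex cost such that the claim holds for every deterministic causal controller that robustly satisfies the constraints.

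(a) Assumption 3 holds. For every $T$, some disturbance sequence gives $J_T(\xi)\ge T$, $J_T^*=0$ and $V_T\le2T+1$.

(b) Assumption 3 holds except for the rank condition. The difference $J_T(\xi)-\frac54J_T^*$ is unbounded over horizons and disturbance sequences with $V_T\le13$.

(c) Assumption 3 holds. For all integers $N\ge60$ and $V\ge1$, and $T=3VN^2-1$, some disturbance sequence with $V_T\le13V$ makes the cost exceed that of a trajectory in $\mathcal Z$ by at least $0.2\sqrt{VT}$.

*Proof.* In all cases, let $y=\xi$, $x_0=0$ and $\mathcal S=\{0\}$. We use the convention $\operatorname{sign}0=1$.

For (a), take $x_{t+1}=u_t+w_t$, $\mathcal W=[-1,1]$, $\mathcal Y=[-3,3]^2$, $\mathcal Z=[-2,2]\times[-1,1]$, $G\xi=x$ and $L_t=|x|$. The choice $w_t=\operatorname{sign}u_t$ gives $|x_{t+1}|\ge1$. The trajectory $(0,-w_t)$ has zero error, and (4) bounds $V_T$.

For (b) and (c), take $x_{t+1}=x_t+u_t+w_t$ in $\mathbb R^2$, with $\|w\|_\infty\le1/30$, constraints $\|x\|_\infty\le1.1$ and $\|u\|_\infty\le3$, and cost $L_t=\|u\|$. The set
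$$\mathcal Z=\{(x,u):\|x\|_\infty\le32/30,\ \|x+u\|_\infty\le31/30\}$$
is admissible. The disturbance consists of $VN$ rounds, each with three phases of $N$ steps. In these phases it equals
$$(2\varsigma_1,0)/N,\qquad(0,2\varsigma_2)/N,\qquad-(\varsigma_1,\varsigma_2)/N,$$
respectively. Here $\varsigma_i$ is the sign of the $i$-th state coordinate at the start of phase $i$. Every jump has norm at most $4/N$, so (4) gives $V_T\le1+12V$ in either mode.

During phase $i\in\{1,2\}$, the disturbance moves the $i$-th coordinate outward by $2$. The controller must therefore spend at least $0.9$ in each of these phases, and at least $1.8$ per round. In hindsight, one can apply $u^\circ=-(\varsigma_1,\varsigma_2)/N$ in the first phase and zero otherwise. The state then moves along the segments joining $0$, $(\varsigma_1,-\varsigma_2)$, $(\varsigma_1,\varsigma_2)$ and $0$. This trajectory lies in $\mathcal Z$ and costs $\sqrt2$ per round.

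For (b), take $G\xi=u$ and $V=1$. Then $M$ loses rank at $q=1$, and $J_T(\xi)-\frac54J_T^*\ge(1.8-\frac54\sqrt2)N>0.03N$. For (c), take $G=I$ and note that $(1.8-\sqrt2)VN\ge0.2\sqrt{VT}$. ∎

## V. EXAMPLE

Consider the planar robot of [1, Section V], with exact state measurements and an input disturbance in place of measurement noise. Its position $z_t$ and velocity $\nu_t$ obey

$$
z_{t+1}=z_t+\tau\nu_t,\qquad\nu_{t+1}=\nu_t+\tau(u_t+w_t),\qquad\tau=0.1 .
$$

The robot starts at rest at the origin. The constraints are $\|z\|_\infty\le10$, $\|\nu\|_\infty\le1$ and $\|u\|_\infty\le2$, and the disturbance satisfies $\|w\|_\infty\le0.2$. Let $\mathcal S$ be the set of rest states with $\|z\|_\infty\le9$. The cost is $\frac12\|z-z_t^*\|^2$, where $z_t^*$ moves uniformly on a circle around the origin. The unknown radius is at most $9$, and the unknown angular step is at most $0.008$ in absolute value. With $G\xi=z$, the determinant of $M$ for each axis is the constant $\tau^2$, so Assumption 3 holds.

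For the realized disturbance $w$, exact tracking is achieved by

$$
z_t^\circ=z_t^*,\qquad\nu_t^\circ=(z_{t+1}^*-z_t^*)/\tau,\qquad u_t^\circ=(\nu_{t+1}^\circ-\nu_t^\circ)/\tau-w_t .
$$

This trajectory satisfies $\|\nu^\circ_t\|_\infty\le0.72$ and $\|u^\circ_t\|_\infty\le0.26$. To see that a robustly safe controller generates it, start at $x_0^\circ$ and apply $u=u^\circ+K_0(x-x^\circ)$, with $K_0=-[\tau^{-2}\ \ 2\tau^{-1}]$ on each axis. A unit deviation of the disturbance from $w$ causes deviations in $(z,\nu,u)$ of $(0,\tau,-2)$, then $(\tau^2,-\tau,1)$, and then zero.

The disturbance can deviate by at most $0.4$ per axis. Position, velocity and input thus remain bounded by $9.004$, $0.8$ and $1.46$, so the output stays in $0.95\mathcal Y$. The same argument covers the rest states in $\mathcal S$. The construction in Lemma 1(b), with $\overline{\mathcal Y}=0.95\mathcal Y$, therefore yields one set $\mathcal Z$ that satisfies Assumption 2 and has $J_T^*=0$ for all these targets and disturbances.

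Theorem 1 with $H=H_0$ now gives $\mathcal R_T\le clV_T$. If the disturbance is a constant plus $n_f$ sinusoids, with $n_f$ and all frequencies unknown, then
$$\mathcal R_T\le cl(2n_f+3)^6\qquad\text{for all }T .$$
In contrast, the right-hand side of (1) grows linearly as soon as the target moves or the disturbance is a nonzero constant. The scheme of [1] itself also incurs linear regret. For a target at the origin and $r_0=0$, it keeps its reference at zero, so a nonzero constant disturbance causes a permanent position offset.

## VI. CONCLUSION

For Lipschitz costs on an output without invariant zeros on the unit circle, we have constructed a robustly safe online controller whose tracking error is within a factor $1+\varepsilon$ of the best trajectory in a given admissible set. The additional term depends only on the part of the exogenous signal that an unknown exosystem does not explain, on the order of that exosystem, and on its number of switches. The result contains the path length and disturbance bound of [1], and it gives bounded regret in cases where that bound is linear in time.

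We have not optimized the factor $d^6$. Other open problems are a learner with bounded computation per step and an extension to unknown plant dynamics.

## REFERENCES

[1] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160.

[2] M. Nonhoff, J. Köhler, and M. A. Müller, "Online convex optimization for constrained control of linear systems using a reference governor," *IFAC World Congress*, 2023.

[3] M. Nonhoff, E. Dall'Anese, and M. A. Müller, "Online convex optimization for robust control of constrained dynamical systems," arXiv:2401.04487.

[4] Y. Li, S. Das, and N. Li, "Online optimal control with affine constraints," *AAAI*, 2021.

[5] N. Jiang, S. Hutchinson, and M. Alizadeh, "Online nonstochastic control with convex safety constraints," arXiv:2501.18039.

[6] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029.

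[7] A. Tsiamis, A. Karapetyan, Y. Li, E. C. Balta, and J. Lygeros, "Predictive linear online tracking for unknown targets," *ICML*, 2024.

[8] W. J. A. van Weerelt, L. Zhang, S. Zhang, and N. Bastianello, "Self-identifying internal model-based online optimization," arXiv:2511.20411.

[9] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768.

[10] F. Brändle and F. Allgöwer, "Robust IMMPC: An offset-free MPC for rejecting unknown disturbances," arXiv:2604.00564.

[11] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," *NeurIPS*, 2022.

[12] M. Sellke, "Chasing convex bodies optimally," *SODA*, 2020.

[13] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," *COLT*, 2015.

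[14] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," *COLT*, 2020.

[15] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," *International Green Computing Conference*, 2012.

[16] N. Chen, A. Agarwal, A. Wierman, S. Barman, and L. L. H. Andrew, "Online convex optimization using predictions," *ACM SIGMETRICS*, 2015.

[17] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Transactions on Automatic Control*, vol. 41, no. 7, 1996.

[18] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, no. 2, 2005.
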